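\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\rsh}{\mathsf{RSH}}
\newcommand{\CH}{\mathsf{CH}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\clip}{\mathsf{clip}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Which Norms Admit Random Separating Hyperplanes?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Random Separating Hyperplane theorem ($\rsh$) of Bhattacharyya, Kannan and Kumar concerns a $k$-vertex polytope of unit diameter in Euclidean space and a point at distance $\delta$ from it. A random direction, chosen without looking at either, separates them with probability $k^{-O(1/\delta^2)}$ in every dimension. We ask which other norms have such a theorem, allowing any distribution on directions, and we answer the question at three rates.

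First, a dimension-free success probability is possible exactly when the norm embeds linearly into $L_{1/2}$ with bounded distortion. Second, a success probability of $k^{-\mathrm{poly}(1/\delta)}$ forces a $d$-dimensional norm to be within a factor $2^{O(\log^* d)}$ of a Euclidean norm. Third, the Euclidean rate $k^{-O(1/\delta^2)}$ forces it to be within a factor $2^{O(\alpha(d))}$, where $\alpha$ is the inverse Ackermann function. Explicit norms show that both bounds are tight up to the constant in the exponent. An extra factor $\log(2/\delta)$ in the exponent of $k$ already moves the answer from inverse Ackermann to iterated logarithm.
\end{abstract}

\section{Introduction}

A point outside a closed convex set can be separated from it by a hyperplane, and this is equally true in every normed space. Bhattacharyya, Kannan and Kumar \cite{BKK} proved a randomized strengthening for polytopes in Euclidean space. If the point is far from a polytope with few vertices, then a Gaussian direction separates them with a probability that does not depend on the dimension. The direction is chosen obliviously, which is why random probes can learn an unknown polytope.

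The statement makes sense for any norm, and other norms do arise. For instance, the vertices of a topic polytope are probability vectors, which are naturally compared in $\ell_1$. One would not expect a Gaussian direction to suit every norm, but a distribution designed for the norm might. This paper determines how far from Euclidean space the theorem can be taken.

\subsection{$\rsh$ in a Normed Space}

Throughout, $X$ is a finite-dimensional real normed space, and distances and diameters $\Delta(\cdot)$ are measured in its norm.

\begin{defn}
Let $k\ge2$ and $\delta\in(0,1]$. A \emph{$(k,\delta)$-pair} consists of a polytope $K\subseteq X$ with at most $k$ vertices and a point $a\notin K$ with $\dist(a,K)\ge\delta\Delta(K)$. A functional $u\in X^*$ \emph{separates} the pair if $u(a)>\max_{y\in K}u(y)$.

We say that $X$ satisfies \emph{$\rsh$ at rate $\pi(k,\delta)$} if, for all $k$ and $\delta$, there is a distribution $\mu_{k,\delta}$ on $X^*$ such that each $(k,\delta)$-pair is separated by $u\sim\mu_{k,\delta}$ with probability at least $\pi(k,\delta)$.
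\end{defn}

By \cite[Theorem 4.1]{BKK}, Euclidean space satisfies $\rsh$ at rate $\frac1{40}k^{-10/\delta^2}\ge k^{-16/\delta^2}$. That theorem also gives a dimension-dependent margin. We study separation only, so our necessary conditions assume no margin and our constructions claim none.

\subsection{Three Rates, Three Answers}

A linear map $J$ has distortion $D$ if, after scaling, $\|x\|\le\|Jx\|\le D\|x\|$ for all $x$. The least distortion of a linear map from $X$ to Euclidean space is denoted by $c_2(X)$. Logarithms are to base $2$. Let
\[
F_1(j)=2j,\qquad F_{r+1}(j)=F_r^{(j)}(j),\qquad \alpha(d)=\min\{r\ge1:F_r(2)\ge d\},
\]
where $F^{(j)}$ is the $j$-fold iterate of $F$. Then $\alpha$ is the inverse Ackermann function.

Our first result identifies the norms that have any dimension-free rate. Polytopes with two vertices already decide the matter.

\begin{theorem}[Dimension-free rate]\label{thm:free}
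\leavevmode
\begin{itemize}
\item[(a)] If $X$ satisfies $\rsh$ with $\pi(2,1)=\rho>0$, then $X$ embeds linearly into $L_{1/2}$ with distortion $O(\rho^{-3})$.
\item[(b)] If $X$ embeds linearly into $L_{1/2}$ with distortion $D$, then $X$ satisfies $\rsh$ at rate $(\delta/(kD))^{O(k)}$.
\end{itemize}
\end{theorem}

Thus $\ell_p$ has a dimension-free rate exactly when $p\le2$. For $p<2$, however, the rate cannot be inverse polynomial in $k$ (see Appendix~\ref{app:examples}). Algorithms need such a rate, and it leaves very little room.

\begin{theorem}[Polynomial rate]\label{thm:poly}
Let $d\ge2$.
\begin{itemize}
\item[(a)] If $\dim X\le d$ and $X$ satisfies $\rsh$ with $\pi(k,1)\ge k^{-B}$ for all $k$, then $c_2(X)\le C^{\log^*d}$, where $C$ depends only on $B$.
\item[(b)] For an absolute constant $B_0$, there is a space $X$ of dimension at most $d$ that satisfies $\rsh$ at rate $k^{-B_0\log(2/\delta)/\delta^2}$ and has $c_2(X)=\Omega(2^{\log^*d})$.
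\end{itemize}
\end{theorem}

Our main result treats the rate proved in \cite{BKK}. Even this rate does not characterize Euclidean space, but it misses by only an inverse Ackermann amount.

\begin{theorem}[Euclidean rate]\label{thm:euclid}
Let $d\ge2$.
\begin{itemize}
\item[(a)] If $\dim X\le d$ and $X$ satisfies $\rsh$ at rate $k^{-B/\delta^2}$, then $c_2(X)\le C^{\alpha(d)}$, where $C$ depends only on $B$.
\item[(b)] For an absolute constant $B_0$, there is a space $X$ of dimension at most $d$ that satisfies $\rsh$ at rate $k^{-B_0/\delta^2}$ and has $c_2(X)=\Omega(2^{\alpha(d)/2})$.
\end{itemize}
\end{theorem}

In each part (b), one distribution can serve all $k$ and $\delta$, as the Gaussian does in \cite{BKK}. To obtain it, mix the distributions $\mu_{k,2^{-i}}$ with weights proportional to $k^{-2}2^{-i}$. This changes only the constants.

\paragraph{Proof ideas.}
Separation is unaffected by rescaling $u$, so $\rsh$ gives no moment bounds directly. A minimax argument finds a normalization of $u$ that does have moments, and this gives the embedding.

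For the distortion bounds, we apply $\rsh$ to random pairs that any fixed functional is unlikely to separate. One family of pairs shows that a Gaussian sum of $n$ vectors is controlled by a random sum of $\mathrm{polylog}(n)$ of them, which leads to $\log^*d$. A second family uses the exact exponent $1/\delta^2$ to control random sums whose variance is small in every direction. A martingale decomposition then climbs the Ackermann hierarchy, losing a constant factor at each level.

\subsection{Related Work}

We know of no earlier study of $\rsh$ for general norms. The closest work is that of Johnson and Naor \cite{JN}, who asked the analogous question for the linear Johnson--Lindenstrauss lemma. They proved a distortion bound of $2^{2^{O(\log^*d)}}$, and showed that the $2$-convexified Tsirelson space gives a lower bound of $2^{\Omega(\alpha(d))}$. We take from them the plan of combining a logarithmic recursion with Kwapie\'n's theorem. The two properties are different. Their example has no cotype $2$, so it does not embed into $L_{1/2}$, and by Theorem~\ref{thm:free} it has no dimension-free $\rsh$ even for segments. Ackermann-type estimates also appear for weak Hilbert spaces with an unconditional basis \cite{NT}. Our upper bounds assume no basis.

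Theorem~\ref{thm:free} is in the spirit of Nikishin--Maurey factorization \cite{Mau}, and of the theorem of Andoni, Krauthgamer and Razenshteyn \cite{AKR} that norms with good sketches embed into $L_{1-\eps}$. Their sketches must detect the scale of a distance, whereas $\rsh$ supplies only signs. Our minimax step is the stable lottery argument of \cite{CJMW}. Lemma~\ref{lem:regular} adapts the energy increment of Frieze and Kannan \cite{FK}.

The constructions use classical ingredients: stable random variables \cite{BDK}, and the interpolation norms that govern tails of Rademacher sums \cite{MS}. The idea of splitting off a part of logarithmic dimension goes back to Johnson \cite{Joh} and is used in \cite{JN}. Symmetric norms with slowly growing Euclidean distortion appear, for another purpose, in \cite{JS}.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm. The letters $g,g_i$ denote independent standard Gaussians (scalar or vector), and the $\eps_i$ are independent random signs. All Gaussian vectors are centered. Constants $c,C>0$ may change from line to line. They are absolute unless stated otherwise. For a mean-zero random vector $Y$ in $X$, put
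\[
\sigma(Y)=\max_{\|f\|_{X^*}\le1}\big(\E f(Y)^2\big)^{1/2},
\]
and let $G_Y$ be a Gaussian vector with the same covariance as $Y$.

A Gaussian vector has \emph{length $n$ and weight $w$} if it is distributed as $\sum_{i\le n}g_ix_i$ with $\sum\|x_i\|^2\le w^2$. Let $T(n)$ be the supremum of $\E\|G\|$ over Gaussian vectors of length $n$ and weight $1$. We use the following published results.

\begin{itemize}
\item[(S1)] \cite{LT} For a Gaussian vector $G$, the median, mean and root mean square of $\|G\|$ agree up to absolute factors, and $\Pr[\|G\|>\E\|G\|+s\sigma(G)]\le e^{-s^2/2}$. Also, $(\E\|\sum\eps_ix_i\|^2)^{1/2}\le C\,\E\|\sum g_ix_i\|$. A $1$-Lipschitz function of $g$, minus its mean, is subgaussian with an absolute constant.
\item[(S2)] \cite{Tal} If $S$ is a sum of independent mean-zero vectors of norm at most $b$, then for $s\ge1$,
\[
\Pr\big[\|S\|>C(\E\|S\|+\sigma(S)\sqrt s+bs)\big]\le e^{-s}.
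\]
\item[(S3)] \cite{Pis} Martingale differences $d_i$ with values in $L_{4/3}$ satisfy $\sum\E\|d_i\|^2\le C\,\E\|\sum d_i\|^2$.
\item[(S4)] \cite{Kwa}, \cite[Lemma 6.1]{FLM} If $\dim X\le d$ and $\sum\|x_i\|^2\le A^2\,\E\|\sum g_ix_i\|^2$ for all finite sequences in $X$, then $c_2(X)\le CA\,T(d^2)$.
\end{itemize}

Four elementary facts will also be needed.

\begin{fact}\label{fact:test}
If $\|z_1\|,\dots,\|z_k\|\le1$ and $\|x\|\ge3$, then $u\sim\mu_{2k,1}$ satisfies $|u(x)|>\max_j|u(z_j)|$ with probability at least $\pi(2k,1)$.
\end{fact}
\begin{proof}
The convex hull $\CH\{\pm z_j\}$ has diameter at most $2$ and is at distance at least $2$ from $x$.
\end{proof}

\begin{fact}\label{fact:normal}
For each $(k,\delta)$-pair there are $y_1,\dots,y_k\in X$ and $f\in X^*$, all of norm at most $1$, such that $f(y_j)\ge\delta/2$ for all $j$, and such that $u$ separates the pair if and only if $u(y_j)>0$ for all $j$.
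\end{fact}
\begin{proof}
List the vertices as $\zeta_1,\dots,\zeta_k$, with repetitions if needed. Put $y_j=\delta(a-\zeta_j)/(2\,\dist(a,K))$, and obtain $f$ from the Hahn--Banach theorem.
\end{proof}

\begin{fact}\label{fact:shift}
Let $\omega$ be independent of $g$, and let $h=h(\omega)$ satisfy $\E|h|^2\le H$. If an event holds for $(g+h,\omega)$ with probability at least $1/2$, then it holds for $(g,\omega)$ with probability at least $e^{-H}/4$.
\end{fact}
\begin{proof}
Call the second probability $q$. The relative entropy of the shifted law with respect to the original one is $\E|h|^2/2$. By data processing, it is at least $\frac12\ln(1/q)-\ln2$.
\end{proof}

For $0<\theta<1$, let $S_\theta$ be the positive stable random variable with $\E e^{-sS_\theta}=e^{-s^\theta}$ for $s\ge0$.

\begin{fact}\label{fact:stable}
For $s>0$,
\[
\Pr[S_\theta>s]\le2s^{-\theta},\qquad \Pr[S_\theta<s]\le e^{1-s^{-\theta}},\qquad \Pr[|S_\theta-1|>1/2]\le C(1-\theta).
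\]
\end{fact}
\begin{proof}
For the first two bounds, apply Markov's inequality to $1-e^{-S_\theta/s}$ and to $e^{-S_\theta/s}$. For the third, apply Chebyshev's inequality to $e^{-S_\theta}$. Its mean is $e^{-1}$ and its variance is $e^{-2^\theta}-e^{-2}\le2(1-\theta)$.
\end{proof}

Section~\ref{sec:embed} proves Theorem~\ref{thm:free}. Sections~\ref{sec:logstar} and~\ref{sec:ack} prove the two upper bounds on $c_2(X)$, and Section~\ref{sec:construct} builds the matching norms. Section~\ref{sec:open} lists open problems.

\section{From Segments to Embeddings}\label{sec:embed}

Theorem~\ref{thm:free}(a) is the case $A=\tau=1$, $q=1/2$ of the following lemma.

\begin{lemma}\label{lem:embed}
Let $1/2\le\tau\le1$ and $0<q<1/\tau$. Suppose that $\pi(2,1)\ge\rho$, and that $\E\|\sum_{i\le m}g_iz_i\|\le Am^\tau$ for all $m$ and all $z_i$ in the unit ball. Then there is a random $f\in X^*$ such that
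\[
c\,A^{-1}\rho^{1+1/q}\|x\|\le(\E|f(x)|^q)^{1/q}\le C\|x\|\qquad\text{for all }x\in X.
\]
Here $c$ and $C$ depend only on $\tau$ and $q$.
\end{lemma}

\begin{proof}
Let $u\sim\mu_{2,1}$, and let $\mathcal N$ be a finite $\frac12$-net of the unit sphere. Note that $\mathcal N$ spans $X$.

\begin{claim}\label{cl:lottery}
For each $m$ there is a random list $\mathcal L\in\mathcal N^m$, independent of $u$, such that for every $x\in\mathcal N$,
\[
\Pr\big[|u(x)|>\max_{z\in\mathcal L}|u(z)|\big]\le\frac1{m+1}.
\]
\end{claim}
\begin{proof}
Consider the finite zero-sum game in which one player picks $x$, the other picks $\mathcal L$, and the payoff is this probability over $u$. Against any distribution for $x$, draw the entries of $\mathcal L$ independently from the same distribution. By exchangeability, the payoff is at most $1/(m+1)$. Now apply the minimax theorem.
\end{proof}

Take independent such lists $\mathcal L_j$ with $m=2^j$, for $j\ge0$. Fix $\beta$ with $\tau<\beta<1/q$, and put
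\[
Z=\sum_j2^{-\beta j}\sum_{z\in\mathcal L_j}g_{j,z}\,z,\qquad
\nu=\Big(\sum_j4^{-\beta j}\sum_{z\in\mathcal L_j}u(z)^2\Big)^{1/2},
\]
with a separate Gaussian for each list entry. Then $\nu<\infty$ and $\E\|Z\|\le A':=CA$. Given $u$ and the lists, $u(Z)$ is Gaussian with standard deviation $\nu$.

By Claim~\ref{cl:lottery},
\begin{equation}\label{eq:tail}
\Pr[|u(x)|>2^{\beta j}\nu]\le2^{-j}\qquad(x\in\mathcal N,\ j\ge0).
\end{equation}
In particular, almost surely $\nu=0$ implies $u=0$. Define $f=u/\nu$, with $f=0$ when $\nu=0$.

Since $\beta q<1$, \eqref{eq:tail} gives $\E|f(x)|^q\le C$ on $\mathcal N$. So the supremum $M$ of $(\E|f(x)|^q)^{1/q}$ over the unit sphere is finite. With $q'=\min(q,1)$, the net property gives $M^{q'}\le C+(M/2)^{q'}$. This proves the upper bound.

For the lower bound, let $\|x\|=1$. The vector $Z$ is independent of $u$, and $\|Z\|\le2A'$ with probability at least $1/2$. Fact~\ref{fact:test}, applied to $3x$ and $Z/(2A')$, gives
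\[
\Pr\big[|u(x)|>|u(Z)|/(6A')\big]\ge\rho/2.
\]
Also, $\Pr[\nu>0\text{ and }|u(Z)|\le\rho\nu/4]\le\rho/4$. Hence $|f(x)|\ge\rho/(24A')$ with probability at least $\rho/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}(b)]
Approximating by simple functions gives a linear map $J$ into a finite-dimensional $\ell_{1/2}$ with $\|x\|\le\|Jx\|_{1/2}\le2D\|x\|$. Let $Q(x)=\sum_iS^{(i)}(Jx)_i^2$, where the $S^{(i)}$ are independent copies of $S_{1/4}$. Its Laplace transform shows that $Q(x)$ is distributed as $\|Jx\|_{1/2}^2S_{1/4}$. Given $Q$, let $u$ be the Gaussian functional with $\E[u(x)^2\mid Q]=Q(x)$.

Fix $y_j$ and $f$ as in Fact~\ref{fact:normal}, and let $V$ be the span of the $y_j$. Choose an Auerbach basis of $V$, that is, a basis of unit vectors whose coordinate functionals have norm $1$. By Fact~\ref{fact:stable}, with probability at least $3/4$ we have $Q\le(2D)^2(8k)^4$ on all basis vectors. In that case $\sqrt{Q(x)}\le L\|x\|$ on $V$, where $L=(kD)^C$.

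Next take an $L^{-2}$-net of the unit sphere of $V$ with at most $(3L^2)^k$ points. At each net point, $\sqrt Q<2/L$ has probability at most $e^{1-\sqrt{L/2}}$. So if the exponent $C$ is large enough, then with probability at least $1/2$,
\[
\|x\|/L\le\sqrt{Q(x)}\le L\|x\|\qquad\text{for all }x\in V.
\]
Fix such a $Q$. The restriction $u|_V$ is a standard Gaussian in the dual of the Euclidean space $(V,\sqrt Q)$, which has dimension at most $k$. There $f|_V/L$ has length at most $1$. If $u|_V$ lies within $\delta/(4L^2)$ of it, then $u(y_j)\ge\delta/(4L)$ for all $j$. This ball has Gaussian measure at least $(\delta/(kL))^{O(k)}$.
\end{proof}

\section{From the Polynomial Rate to the Iterated Logarithm}\label{sec:logstar}

In this section we assume $\pi(k,1)\ge k^{-B}$ for all $k$, with $B\ge1$, and prove Theorem~\ref{thm:poly}(a). Constants here and in Section~\ref{sec:ack} may depend on $B$.

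\subsection{Bounding a Gaussian Vector by Test Vectors}

Fix an integer $\ell_0\ge1$ such that $\exp(-2^\ell)\le2^{-7B\ell-3}$ for all $\ell\ge\ell_0$. Put $\ell(n)=\max(\ell_0,\lceil\log2n\rceil)$.

\begin{lemma}\label{lem:compare}
Let $G$ be a Gaussian vector, let $\ell\ge\ell_0$ be an integer, and let $A>0$. Suppose that a family of at most $2^\ell$ random vectors $Z_i$ has these properties:
\begin{itemize}
\item[(i)] $\Pr[\|Z_i\|>1]\le2^{-7\ell}$ for each $i$.
\item[(ii)] For each $u\in X^*$ with $\E u(G)^2=1$, some $i$ has $\Pr[|u(Z_i)|\ge\sqrt\ell/A]\ge16^{-\ell}$.
\end{itemize}
Then $\E\|G\|\le CA$.
\end{lemma}

\begin{proof}
We may assume $G\ne0$. Let $M$ be the median of $\|G\|$, and put $x=3G/M$. Independently of $G$, draw $32^\ell$ independent copies of each $Z_i$. Call the resulting vectors $z_1,\dots,z_k$, so that $k\le64^\ell$. Draw $u\sim\mu_{2k,1}$ independently. Let $\mathcal E$ be the event $|u(x)|>\max_j|u(z_j)|$.

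With probability at least $1/4$, we have $\|x\|\ge3$ and all $\|z_j\|\le1$. So Fact~\ref{fact:test} gives $\Pr[\mathcal E]\ge2^{-7B\ell-2}$.

Now fix $u$ instead. If $\E u(G)^2=0$, then $\mathcal E$ has probability zero. Otherwise rescale so that $\E u(G)^2=1$. By (ii), $\max_j|u(z_j)|\ge\sqrt\ell/A$ except with probability $\exp(-2^\ell)$. Therefore
\[
2^{-7B\ell-2}\le\Pr[\mathcal E]\le2^{-7B\ell-3}+2\exp\Big(-\frac{\ell M^2}{18A^2}\Big).
\]
This gives $M\le CA$, and (S1) completes the proof.
\end{proof}

Taking $Z_i=x_i$, $\ell=\ell(n)$ and $A=\sqrt\ell$ shows that
\begin{equation}\label{eq:apriori}
\E\Big\|n^{-1/2}\sum_{i\le n}g_ix_i\Big\|\le C\sqrt{\ell(n)}\qquad\text{whenever all }\|x_i\|\le1.
\end{equation}
So Lemma~\ref{lem:embed} applies with $\tau=2/3$ and $q=4/3$. It gives a random functional $f_\omega$ with
\begin{equation}\label{eq:Lp}
c\|x\|^{4/3}\le\E_\omega|f_\omega(x)|^{4/3}\le C\|x\|^{4/3}.
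\end{equation}
Hence the martingale inequality (S3) holds in $X$. Applying it to $d_i=g_ix_i$ and using (S4), we get
\begin{equation}\label{eq:kwapien}
c_2(X)\le C\,T(d^2).
\end{equation}
It remains to bound $T$. We first record another consequence of Lemma~\ref{lem:compare}, for use in Section~\ref{sec:ack}.

\begin{corollary}\label{cor:glue}
If $G=G_1+\dots+G_s$ is a sum of independent Gaussian vectors, then
\[
\E\|G\|\le C\Big(\sum_b(\E\|G_b\|)^2\Big)^{1/2}+Cs\,\sigma(G).
\]
\end{corollary}
\begin{proof}
Assume $G\neq0$. Put $\ell=\ell(s)$, $a_b=\E\|G_b\|+4\sqrt\ell\,\sigma(G)$, $Z_b=G_b/a_b$ and $A^2=\sum a_b^2$. Since $\sigma(G_b)\le\sigma(G)$, (S1) gives (i). If $1=\E u(G)^2=\sum a_b^2\,\E u(Z_b)^2$, then some $u(Z_b)$ has standard deviation at least $1/A$. Since $\Pr[|g|\ge\sqrt\ell]\ge16^{-\ell}$, this gives (ii). Finally, $\sqrt{s\ell}\le Cs$.
\end{proof}

\subsection{From Long Sums to Short Sums}

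Let $Y$ be a finitely supported symmetric random vector with independent copies $Y_1,Y_2,\dots$. Define
\[
\phi_Y(t)=t^{-1/2}\big(\E\|Y_1+\dots+Y_t\|^{4/3}\big)^{3/4},\qquad t(n)=4\,\ell(n)^5.
\]

\begin{lemma}\label{lem:short}
Let $x_1,\dots,x_n$ lie in the unit ball, and let $Y=\eps x_I$, where $\eps$ is a random sign and $I$ is uniform in $[n]$. Then $\E\|G_Y\|\le C(\phi_Y(t(n))+1)$.
\end{lemma}

\begin{proof}
Write $\ell=\ell(n)$, $t=t(n)$ and $\phi=\phi_Y(t)$. Define $U:\R^n\to X$ by $Ue_i=x_i/\sqrt n$. Then $\|U\|\le1$, and $G_Y$ is distributed as $Ug$.

For independent uniform indices $I_j$, let $W_m=\sqrt{n/m}\sum_{j\le m}\eps_je_{I_j}$. This vector has identity covariance, and $\E\|UW_t\|^{4/3}=\phi^{4/3}$. Expanding the fourth power gives
\begin{equation}\label{eq:fourth}
\E\ip{\psi}{W_m}^4\le3+\frac nm\sum_i\psi_i^4\le4
\qquad\text{if }|\psi|\le1\text{ and }|\psi|_\infty\le\sqrt{m/n}.
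\end{equation}
We split $U$ into two parts and bound them separately.

\begin{claim}
There is a symmetric contraction $M$ of $\R^n$ such that $|Me_i|\le\sqrt{\ell^3/n}$ for all $i$, and such that $V=U-UM$ satisfies $\|V\|\le C/\sqrt\ell$.
\end{claim}
\begin{proof}
Choose a maximal orthonormal family $v_1,\dots,v_r$ with $\|Uv_j\|>\ell^{-1/2}$, and let $P$ be the orthogonal projection onto its span. By maximality, $\|U(\mathrm{Id}-P)\|\le\ell^{-1/2}$. By (S3), Jensen's inequality and \eqref{eq:apriori},
\[
r/\ell\le C\,\E\|UPg\|^2\le C\,\E\|Ug\|^2\le C\ell.
\]
Since $\sum_i|Pe_i|^2=r$, at most $Cn/\ell$ indices have $|Pe_i|^2>\ell^3/n$. Let $R$ be the projection that sets these coordinates to zero. By Cauchy--Schwarz, $\|U(\mathrm{Id}-R)\|\le C/\sqrt\ell$. Take $M=RPR$, and use the identity
\[
\mathrm{Id}-RPR=(\mathrm{Id}-R)+(\mathrm{Id}-P)R+(\mathrm{Id}-R)PR.\qedhere
\]
\end{proof}

\begin{claim}\label{cl:low}
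Both $\E\|UMg\|$ and $\E\|UMW_t\|$ are at most $C\phi$.
\end{claim}
\begin{proof}
Let $\xi\in\R^n$ with $M\xi\neq0$, and put $\psi=M^2\xi/|M\xi|$. Then $|\psi|\le1$ and $|\psi_i|\le|Me_i|\le\sqrt{t/n}$. H\"older's inequality and \eqref{eq:fourth} give
\[
|M\xi|=\E\big[\ip{\xi}{W_t}\ip{\psi}{W_t}\big]\le\sqrt2\,\big(\E|\ip{\xi}{W_t}|^{4/3}\big)^{3/4}.
\]
Take $\xi=U^*f_\omega$. For fixed $\omega$, both $f_\omega(UMg)$ and $f_\omega(UMW_t)$ have root mean square $|M\xi|$. So their absolute moments of order $4/3$ are at most $C\,\E|f_\omega(UW_t)|^{4/3}$. Average over $\omega$ and apply \eqref{eq:Lp}.
\end{proof}

\begin{claim}
$\E\|Vg\|\le C(\phi+1)$.
\end{claim}
\begin{proof}
Put $b=2\ell^{3/2}$. Then $\sqrt n\|Ve_i\|\le b$ and $t=b^2\ell^2$. The vector $VW_t$ is a sum of independent terms of norm at most $b/\sqrt t=1/\ell$. It has $\sigma(VW_t)=\|V\|\le C/\sqrt\ell$, and Claim~\ref{cl:low} gives $\E\|VW_t\|\le C\phi$. By (S2), for some $A=C(\phi+1)\ge1$, the vectors
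\[
Z_0=VW_t/A,\qquad Z_i=\sqrt n\,Ve_i/b\quad(1\le i\le n)
\]
satisfy condition (i) of Lemma~\ref{lem:compare}.

We check (ii) for $G=Vg$, with $2A$ in place of $A$. Suppose that $\xi=V^*u$ has $|\xi|=1$. If $\sqrt n|\xi_i|\ge b\sqrt\ell$ for some $i$, then $|u(Z_i)|\ge\sqrt\ell$ and we are done.

Otherwise \eqref{eq:fourth} applies to $\xi$ with $m=t/\ell$. By symmetry and the Paley--Zygmund inequality,
\[
\Pr[\ip{\xi}{W_m}\ge1/2]\ge\frac12\cdot\frac{(3/4)^2}{4}>\frac1{16}.
\]
Now $W_t$ is $\ell^{-1/2}$ times a sum of $\ell$ independent copies of $W_m$. Thus $u(Z_0)\ge\sqrt\ell/(2A)$ with probability at least $16^{-\ell}$.
\end{proof}

Since $Ug=UMg+Vg$, the lemma follows.
\end{proof}

\begin{corollary}\label{cor:short}
If $Y$ is finitely supported and symmetric with $\|Y\|\le1$, then $\phi_Y(n)\le C(\phi_Y(t(n))+1)$ for all $n$.
\end{corollary}
\begin{proof}
Condition on $Y_1,\dots,Y_n$, and let $\widehat Y=\eps Y_I$. Insert random signs into the sum defining $\phi_Y(n)$. With $t=t(n)$, (S1) and Lemma~\ref{lem:short} give
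\[
\phi_Y(n)^{4/3}\le C\big(\E\,\phi_{\widehat Y}(t)^{4/3}+1\big).
\]
When the $t$ sampled indices are distinct, the sampled vectors are independent copies of $Y$. An index repeats with probability at most $t^2/n$, and the normalized sum always has norm at most $\sqrt t$. So $\E\,\phi_{\widehat Y}(t)^{4/3}\le\phi_Y(t)^{4/3}+t^3/n$, and $t^3/n\le C$.
\end{proof}

Lemma~\ref{lem:short} covers arbitrary Gaussian vectors by the following observation.

\begin{fact}\label{fact:equal}
A Gaussian vector of length $n$ and weight $1$ is distributed as $\sqrt2\,G_Y$, where $Y=\eps y_I$, the index $I$ is uniform in $[2n]$, and all $\|y_i\|\le1$.
\end{fact}
\begin{proof}
Replace each nonzero $x_i$ by $m_i=\lceil n\|x_i\|^2\rceil$ copies of $\sqrt{n/m_i}\,x_i$. This gives at most $2n$ vectors. Pad the list with zeros and compare covariances.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}(a)]
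If $Y$ is symmetric and $\|Y\|\le1$, then inserting random signs and using (S1) gives $\phi_Y(t)\le C\,T(t)$. Fact~\ref{fact:equal} and Lemma~\ref{lem:short} therefore give
\[
T(n)\le C\,T(t(2n)),\qquad\text{where }t(2n)\le C\log^5(4n).
\]
For $n$ above a constant, two applications reduce $n$ to at most $\log n$. For smaller $n$ we use $T(n)\le\sqrt n$. Hence $T(d^2)\le C^{\log^*d}$, and \eqref{eq:kwapien} finishes the proof.
\end{proof}

\section{From the Euclidean Rate to the Inverse Ackermann Function}\label{sec:ack}

We now assume the rate $k^{-B/\delta^2}$ and prove Theorem~\ref{thm:euclid}(a). All results of Section~\ref{sec:logstar} remain available. The dependence on $\delta$ is used only in the next lemma.

\begin{lemma}\label{lem:weak}
If $Y$ is finitely supported and symmetric with $\|Y\|\le1$, then $\phi_Y(t)\le C+t^2\sigma(Y)$ for all $t\ge2$.
\end{lemma}

\begin{proof}
Since $\phi_Y(t)\le\sqrt t$, we may assume $\sigma(Y)\le t^{-3/2}$. Put $\Lambda=1024B$ and $\delta_m=\sqrt{\Lambda/m}$. For an integer $m$ with $\Lambda\le m\le t$, let $\mathcal E_m$ be the event that some $f$ of norm at most $1$ has $|f(Y_i)|>\delta_m$ for $m$ indices $i\le t$.

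\begin{claim}
$\Pr[\mathcal E_m]\le2t^{-3m/4}$.
\end{claim}
\begin{proof}
Draw $t^2$ further copies $Y'_j$ of $Y$, and independently draw $u\sim\mu_{t^4,\delta_m/8}$. Let $\mathcal E'$ be the event that at least $m$ of the numbers $|u(Y_i)|$, $i\le t$, strictly exceed $\max_j|u(Y'_j)|$. Fix $u$ and rank all $t+t^2$ values, breaking ties at random. On $\mathcal E'$, the top $m$ values all come from the first $t$ samples. By exchangeability, $\Pr[\mathcal E']\le t^{-m}$.

Now condition on $Y_1,\dots,Y_t$ satisfying $\mathcal E_m$. Fix a witness $f$ and its set $J$ of $m$ indices, and let $s_i$ be the sign of $f(Y_i)$. By Chebyshev's inequality,
\[
\Pr\big[\max_j|f(Y'_j)|>\delta_m/2\big]\le4t^2\sigma(Y)^2/\delta_m^2\le1/2.
\]
Outside this event, $f\le-\delta_m/2$ on the polytope
\[
K=\CH\{-s_iY_i\pm Y'_j:\ i\in J,\ j\le t^2\}.
\]
This polytope has at most $2t^3\le t^4$ vertices and diameter at most $4$. So $(K,0)$ is a $(t^4,\delta_m/8)$-pair, and $u$ separates it with probability at least $t^{-256B/\delta_m^2}=t^{-m/4}$. Separation means that $s_iu(Y_i)>|u(Y'_j)|$ for all $i\in J$ and all $j$, which implies $\mathcal E'$. Thus $\frac12t^{-m/4}\Pr[\mathcal E_m]\le t^{-m}$.
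\end{proof}

By a union bound, with probability at least $1-1/t$ no $\mathcal E_m$ occurs. Then, for every $f$ of norm at most $1$ and every $m\le t$, the $m$-th largest of the $|f(Y_i)|$ is at most $\delta_m$. (For $m<\Lambda$ this is automatic.) Summing over $m$ gives $\|Y_1+\dots+Y_t\|\le2\sqrt{\Lambda t}$. In the remaining case the norm is at most $t$. Hence $\phi_Y(t)^2\le4\Lambda+1$.
\end{proof}

To use Lemma~\ref{lem:weak}, we must make $\sigma$ small. This can be done by conditioning on a partition with few cells.

\begin{lemma}\label{lem:regular}
Let $Y$ be finitely supported with mean zero and $\|Y\|\le1$, and let $\Pi$ be a partition of its support. If $\eta>0$ is below a suitable constant, then $\Pi$ has a refinement $\Pi'$ with
\[
|\Pi'|\le2^{1/\eta^3}|\Pi|\qquad\text{and}\qquad\sigma(Y-\E[Y\mid\Pi'])\le\eta.
\]
\end{lemma}
\begin{proof}
Suppose that for the current partition, some $f$ of norm at most $1$ has residual variance greater than $\eta^2$. Cover $[-1,1]$ by at most $3/\eta$ disjoint intervals of length $\eta$, and split each cell according to the interval containing $f(Y)$. The residual variance of $f(Y)$ drops to at most $\eta^2/4$. So the resulting increment $d$ of the conditional expectation has $\E\|d\|^2\ge\E f(d)^2\ge3\eta^2/4$.

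These increments are martingale differences, and their sum has norm at most $2$. By (S3), the process stops within $C/\eta^2$ steps. For small $\eta$ we have $(3/\eta)^{C/\eta^2}\le2^{1/\eta^3}$.
\end{proof}

\begin{theorem}\label{thm:hierarchy}
There are constants $j_0\ge2$ and $C_*$, depending only on $B$, with the following property. For all integers $r\ge1$ and $j\ge j_0$, every Gaussian vector $G$ of length $n\le2^{F_r(j)^7}$ and weight $w$ satisfies
\[
\E\|G\|\le C_*^{\,r}\,\big(w+j\,\sigma(G)\big).
\]
\end{theorem}

\begin{proof}
Choose $j_0$ so that Lemma~\ref{lem:regular} applies to all $\eta\le j_0^{-2}$. By scaling, take $w=1$. By Fact~\ref{fact:equal}, write $G=\sqrt2\,G_Y$, where $Y$ takes at most $4n$ values. We use induction on $r$.

For $r=1$, put $t'=t(t(2n))$. Applying Lemma~\ref{lem:short}, Corollary~\ref{cor:short} and Lemma~\ref{lem:weak} in turn gives $\E\|G\|\le C(1+t'^2\sigma(G))$. Since $\log n\le(2j)^7$, we have $t'\le C\log^5(2j)$. So $t'^2\le Cj$, as required.

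Now assume the statement for $r$, and let $n\le2^{F_{r+1}(j)^7}$. Define $j_1=j$ and $j_{b+1}=F_r(j_b)$. Then $j_{b+1}\ge2j_b$ and $j_{j+1}=F_{r+1}(j)$.

Let $\Pi_0$ be the trivial partition of the support of $Y$. For $1\le b\le j$, obtain $\Pi_b$ from $\Pi_{b-1}$ by Lemma~\ref{lem:regular} with $\eta=j_{b+1}^{-2}$. Then $\log|\Pi_b|\le j_2^6+\dots+j_{b+1}^6\le j_{b+1}^7$. Let $\Pi_{j+1}$ be the partition into singletons, for which $\log|\Pi_{j+1}|\le2+j_{j+1}^7\le j_{j+2}^7$. In all cases,
\[
|\Pi_b|\le2^{F_r(j_b)^7}\qquad(1\le b\le j+1).
\]

Put $d_b=\E[Y\mid\Pi_b]-\E[Y\mid\Pi_{b-1}]$, and let the $G_b$ be independent Gaussian vectors with the covariances of the $d_b$. Martingale differences are uncorrelated, so $\sum_bG_b$ is distributed as $G_Y$. For the same reason, $\sigma(G_1)\le\sigma(G)$ and
\[
\sigma(G_b)\le\sigma(Y-\E[Y\mid\Pi_{b-1}])\le j_b^{-2}\qquad(b\ge2).
\]
Since $d_b$ is constant on the cells of $\Pi_b$, the vector $G_b$ has length $|\Pi_b|$ and weight $w_b=(\E\|d_b\|^2)^{1/2}$. By (S3), $\sum_bw_b^2\le C$.

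Apply the induction hypothesis to $G_b$ with parameter $j_b$. It gives
\[
\E\|G_1\|\le C_*^{\,r}(w_1+j\sigma(G)),\qquad \E\|G_b\|\le C_*^{\,r}(w_b+1/j_b)\quad(b\ge2).
\]
Since $\sum_bj_b^{-2}\le1$, Corollary~\ref{cor:glue} with $s=j+1$ yields
\[
\E\|G\|\le C\,C_*^{\,r}(1+j\sigma(G))+C(j+1)\sigma(G).
\]
The constant $C$ does not depend on $r$, $j$ or $C_*$. So a large enough $C_*$ closes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:euclid}(a)]
Take $r=\alpha(d)$ and $j=j_0$. Then $F_r(j_0)\ge d$, so Theorem~\ref{thm:hierarchy} covers length $d^2$. A Gaussian vector of weight $1$ has $\sigma(G)\le1$. Hence $T(d^2)\le(1+j_0)C_*^{\alpha(d)}$, and we apply \eqref{eq:kwapien}.
\end{proof}

\section{Non-Euclidean Norms Satisfying $\rsh$}\label{sec:construct}

Constants in this section are absolute. Both constructions use the sequence
\[
n_0=1,\qquad n_1=16,\qquad n_{i+1}=2^{n_i}\quad(i\ge1).
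\]
Both bound the distortion from below by the following consequence of the parallelogram law:
\begin{equation}\label{eq:parallel}
\E\Big\|\sum_i\eps_ix_i\Big\|^2\le c_2(X)^2\sum_i\|x_i\|^2.
\end{equation}
We may assume that $d$ exceeds any given constant, since otherwise $X=\R$ suffices.

\subsection{A Tree Norm with the Euclidean Rate}

Build an ordered rooted tree with all leaves at depth $r$, in depth-first order. The $i$-th internal node visited, $v_i$, receives $n_i$ children and an exponent $p_i$ defined by
\[
\frac1{p_i}=\frac12+\frac1{\log n_i},\qquad\text{so that}\qquad n_i^{1/p_i-1/2}=2.
\]
For a vector $x$ indexed by the leaves, put $\|x\|_v=|x_v|$ at a leaf $v$, and
\[
\|x\|_{v_i}=\Big(\sum_{w\text{ child of }v_i}\|x\|_w^{p_i}\Big)^{1/p_i}.
\]
Let $X_r$ be the space whose norm is the value at the root. Theorem~\ref{thm:euclid}(b) follows from the next result with $r=\lfloor\alpha(d)/2\rfloor-2$.

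\begin{theorem}
The space $X_r$ has $c_2(X_r)\ge2^r$ and $\dim X_r\le F_{2r+3}(2)$. It satisfies $\rsh$ at rate $k^{-B_0/\delta^2}$, with $B_0$ independent of $r$.
\end{theorem}

\begin{proof}
Give each leaf the product of $n_i^{-1/2}$ over its ancestors $v_i$. This vector has Euclidean length $1$. With any choice of signs its norm is $2^r$, since each level contributes a factor $2$. So \eqref{eq:parallel} gives $c_2(X_r)\ge2^r$.

For the dimension, let $I_r(i)$ be the first unused index after building a subtree of height $r$ rooted at $v_i$. Then $I_1(i)=i+1$ and $I_{r+1}(i)=I_r^{(n_i)}(i+1)$, and each $I_r$ is increasing. Since $F_2(j)=j2^j$, we have $n_i\le F_3(i+1)\le F_4(i)$ for $i\ge2$. It follows by induction that $I_r(i)\le F_{2r+2}(i)$ for $i\ge2$, because
\[
I_{r+1}(i)\le F_{2r+2}^{(n_i)}(n_i)=F_{2r+3}(n_i)\le F_{2r+3}(F_{2r+3}(i))\le F_{2r+4}(i).
\]
The number of leaves is at most $n_{I_r(1)}\le F_4(F_{2r+2}(2))\le F_{2r+3}(2)$.

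We turn to $\rsh$. Fix $k$ and $\delta$. Call $v_i$ \emph{small} if $n_i\le\log k$, \emph{large} if $\log n_i\ge C_1^k$, and \emph{medium} otherwise. Here $C_1$ is a large constant. Because the $n_i$ grow as a tower, there are only $O(1)$ medium nodes.

Let $v^*$ be the first internal node that is not small. Write $X_r=E\oplus X'$, where $E$ is spanned by the leaves visited before $v^*$ and $X'$ by the other leaves. If $v^*$ does not exist, take $E=X_r$ and ignore $X'$ below. Both coordinate projections are contractions. The leaves spanning $E$ have small parents, so $\dim E\le2\log k$.

\begin{claim}\label{cl:frontier}
There is a set $H$ of large nodes and leaves such that $N(x)=(\sum_{v\in H}\|x\|_v^2)^{1/2}$ satisfies $N(x)\le\|x\|\le C\,N(x)$ on $X'$.
\end{claim}
\begin{proof}
Start with $H$ consisting of $v^*$ and all children of proper ancestors of $v^*$ that are visited after $v^*$. Since all $p_i\le2$, we have $N(x)\le\|x\|$.

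Let $v_i$ be a proper ancestor of $v^*$, and let $w_0$ be its child on the path to $v^*$. Any $x\in X'$ vanishes below the children that precede $w_0$. Apply H\"older's inequality first to the later children, and then to the two resulting terms. This gives
\[
\|x\|_{v_i}^2\le4^{1/\log n_i}\Big(\|x\|_{w_0}^2+4\sum_{w\text{ later child}}\|x\|_w^2\Big).
\]
Since $\sum_{i\ge1}1/\log n_i\le1/2$, iterating along the path gives $\|x\|^2\le8N(x)^2$.

No small node lies at or below a member of $H$. While $H$ contains a medium node, replace it by its children. Each replacement decreases $N(x)$ by a factor between $1$ and $2$, and there are $O(1)$ replacements.
\end{proof}

\begin{claim}\label{cl:form}
There is a random positive semidefinite quadratic form $Q$ on $X'$ with the following property. For each subspace $V\subseteq X'$ of dimension at most $k$, with probability at least $3/4$,
\[
c\|x\|\le\sqrt{Q(x)}\le C\|x\|\qquad\text{for all }x\in V.
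\]
\end{claim}
\begin{proof}
Put $\theta_{v_i}=p_i/2$, and put $\theta_v=1$ at leaves. These numbers strictly increase from parent to child. At a leaf, let $Q_v(x)=x_v^2$. At an internal node, let
\[
Q_v=\sum_{w\text{ child of }v}\big(S^{(w)}\big)^{1/\theta_w}Q_w,
\]
where $S^{(w)}$ is a copy of $S_{\theta_v/\theta_w}$ and all copies are independent. Conditioning on the $S^{(w)}$ and inducting up the tree gives
\[
\E e^{-sQ_v(x)}=\prod_w\E\exp\big(-S^{(w)}(s\|x\|_w^2)^{\theta_w}\big)=\exp\big(-(s\|x\|_v^2)^{\theta_v}\big).
\]
Thus $Q_v(x)$ is distributed as $\|x\|_v^2S_{\theta_v}$.

Let $Q=\sum_{v\in H}Q_v$. We have $1-\theta_{v_i}\le2/\log n_i$. By Fact~\ref{fact:stable} and a union bound over the large nodes, each fixed $x$ satisfies $N(x)^2/2\le Q(x)\le2N(x)^2$ except with probability $C\,C_1^{-k}$, where this $C$ does not depend on $C_1$.

Take a $\frac1{10}$-net of the unit sphere of $(V,N)$ with at most $21^k$ points. For large $C_1$, the two bounds hold on the whole net with probability at least $3/4$. They then give $N/2\le\sqrt Q\le2N$ on $V$. Now apply Claim~\ref{cl:frontier}.
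\end{proof}

Put $\lambda=C_2\sqrt{\log k}/\delta$ for a large constant $C_2$.

\begin{framed}
\noindent\textbf{Tree Sampler}
\begin{enumerate}
\item Draw $u_E$ uniformly from the ball of radius $2$ in $E^*$.
\item Independently draw $Q$, and then a Gaussian functional $u'$ on $X'$ with $\E[u'(x)^2\mid Q]=Q(x)$.
\item Return $u=u_E\oplus(u'/\lambda)$.
\end{enumerate}
\end{framed}

Fix $y_j$ and $f$ as in Fact~\ref{fact:normal}. Write $y_j=y_j^E+y_j'$, and let $V$ be the span of the $y'_j$. By comparing volumes, $u_E$ is within $\delta/8$ of $f|_E$ with probability at least $(\delta/16)^{2\log k}$.

Write $u'(x)=\ip{g}{Jx}$, where $J$ is linear and $|Jx|^2=Q(x)$. On the event of Claim~\ref{cl:form}, there is $h$ with $|h|\le C\lambda$ and $\ip{h}{Jx}=\lambda f(x)$ on $V$. Off that event, set $h=0$. After replacing $g$ by $g+h$, Gaussian tail bounds show that with probability at least $1/2$,
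\[
\max_j|u'(y'_j)/\lambda-f(y'_j)|\le C\sqrt{\log k}/\lambda\le\delta/8.
\]
By Fact~\ref{fact:shift}, this holds without the shift with probability at least $e^{-C\lambda^2}/4$.

When both approximations hold, $u(y_j)\ge\delta/4$ for all $j$. By independence, this has probability at least $\frac14e^{-C\lambda^2}(\delta/16)^{2\log k}\ge k^{-B_0/\delta^2}$.
\end{proof}

\subsection{A Symmetric Norm with a Polynomial Rate}

On $\R^{n_r}$ define
\[
\mathcal D_m=\{f:|f|\le1,\ |f|_\infty\le n_m^{-1/2}\},\qquad
\kappa_m(x)=\max_{f\in\mathcal D_m}\ip fx,\qquad
\|x\|^2=\sum_{m=0}^r4^m\kappa_m(x)^2.
\]
Note that $\kappa_0(x)=|x|\le\|x\|$. The largest $r$ with $n_r\le d$ is $\log^*d-O(1)$, so the next result gives Theorem~\ref{thm:poly}(b).

\begin{theorem}
This space has $c_2(X)\ge2^{r-1/2}$. It satisfies $\rsh$ at rate $k^{-B_0\log(2/\delta)/\delta^2}$, with $B_0$ independent of $r$.
\end{theorem}

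\begin{proof}
We have $\|e_i\|^2=\sum_m4^m/n_m\le2$, while every sign vector has norm at least $2^r\sqrt{n_r}$. So \eqref{eq:parallel} gives the distortion bound.

For a vector $y$ and $1\le j\le r$, let $y^{[j]}$ be $y$ with its $n_{j-1}$ largest coordinates in absolute value set to zero.

\begin{claim}\label{cl:tail}
$|y^{[j]}|\le\kappa_{j-1}(y)$.
\end{claim}
\begin{proof}
Testing $y$ against the normalized sign vector of the removed coordinates shows that $|y^{[j]}|_\infty\le\kappa_{j-1}(y)/\sqrt{n_{j-1}}$. If the claim failed, then $y^{[j]}/|y^{[j]}|$ would lie in $\mathcal D_{j-1}$. Its inner product with $y$ would exceed $\kappa_{j-1}(y)$, a contradiction.
\end{proof}

Fix $k$ and $\delta$, and put $t=\log2k$. Call a level $1\le j\le r$ \emph{low} if $n_j\le t$, and \emph{high} if $n_{j-1}\ge C_1k^2$, where $C_1$ is a large constant. Level $0$, the low levels and the high levels are \emph{active}. Only $O(1)$ levels are inactive. Let $\clip_\tau(s)$ be the point of $[-\tau,\tau]$ nearest to $s$.

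\begin{framed}
\noindent\textbf{Level Sampler}

\smallskip\noindent
Return $u=\sum_{j\text{ active}}2^ju^j$, where the $u^j$ are independent and defined as follows.
\begin{itemize}
\item For $j=0$, set $u^0_i=g^0_i$.
\item For low $j$, set $u^j_i=\clip_{\tau_j}(g^j_i)$, where $\tau_j=\sqrt{t/n_j}\ge1$.
\item For high $j$, draw $\log N_j$ uniformly from $\{n_{j-1}/2+1,\dots,n_{j-1}\}$. Given $N_j$, draw independent bits $\eta^j_i$ of mean $1/N_j$, and set $u^j_i=\sqrt{N_j}\,\eta^j_ig^j_i$.
\end{itemize}
\end{framed}

Fix $y_1,\dots,y_k$ and $f$ as in Fact~\ref{fact:normal}. Put $\lambda=4C_0\sqrt t/\delta$, where $C_0$ is the constant in Claim~\ref{cl:noise} below. We will shift the Gaussians so that $u$ has mean $\lambda f$.

By duality, $f=\sum_m2^ma_mf^m$ with $f^m\in\mathcal D_m$ and $\sum a_m^2\le1$. Let $C_2$ be a constant that is large compared with $C_0$ and $C_1$. Assign $m$ to level $0$ if $n_m\le(C_2/\delta)^4$. Otherwise assign $m$ to the largest active level $j<m$. For active $j$, put
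\[
s^j=\lambda\sum_{m\text{ assigned to }j}2^{m-j}a_mf^m,\qquad\text{so that}\qquad\sum_j2^js^j=\lambda f.
\]
Under the first rule, $4^m\le\log(2n_m)\le C\log(2/\delta)$. Under the second, $m-j=O(1)$. So Cauchy--Schwarz gives
\begin{equation}\label{eq:cost}
\sum_j|s^j|^2\le C\lambda^2\log(2/\delta).
\end{equation}
If $m$ is assigned to $j\ge1$, then $n_m^{-1/2}\le(\delta/C_2)\,n_{j+1}^{-1/4}\le\delta/(C_2n_j)$. By the choice of $C_2$,
\begin{equation}\label{eq:flat}
|s^j|_\infty\le\frac{\sqrt t}{4n_j}\qquad(j\ge1).
\end{equation}

The shifts $h^j$ are as follows. At level $0$, take $h^0=s^0$. At a high level, take $h^j_i=\sqrt{N_j}\,\eta^j_is^j_i$, so that $\E|h^j|^2=|s^j|^2$. At a low level, the odd function $h\mapsto\E\,\clip_{\tau_j}(g+h)$ has derivative $\Pr[|g+h|<\tau_j]\ge1/3$ on $[-\tau_j,\tau_j]$, and \eqref{eq:flat} gives $|s^j_i|\le\tau_j/4$. So we can choose $h^j_i$ with $|h^j_i|\le3|s^j_i|$ and $\E\,\clip_{\tau_j}(g+h^j_i)=s^j_i$.

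\begin{claim}\label{cl:noise}
There is a constant $C_0$, independent of $\lambda$ and $C_2$, such that the following holds whenever \eqref{eq:flat} does. After the shift, each fixed $y$ with $\|y\|\le1$ satisfies $|u(y)-\lambda f(y)|\le C_0\sqrt t$ with probability at least $1-1/(2k)$.
\end{claim}
\begin{proof}
We split $u(y)-\lambda f(y)=\sum_j2^j\ip{u^j-s^j}{y}$ into three parts.

The first part consists of the terms $2^j\ip{u^j-s^j}{y-y^{[j]}}$ for low $j$. Since $|u^j_i-s^j_i|\le2\tau_j$ and $|y|\le1$, its absolute value is always at most $\sum_j2^{j+1}\tau_j\sqrt{n_{j-1}}\le C\sqrt t$.

At a high level, $u^j_i-s^j_i=\sqrt{N_j}\,\eta^j_ig^j_i+(N_j\eta^j_i-1)s^j_i$. The second part collects the terms $2^j(N_j\eta^j_i-1)s^j_iy_i$. It has mean zero. By \eqref{eq:flat} and $N_j\le n_j$, its variance is at most $t\sum_{j\text{ high}}4^j/n_j\le t/(8k)$. So its absolute value exceeds $\sqrt t$ with probability at most $1/(8k)$.

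The third part is everything else. Given all the $N_j$ and $\eta^j_i$, it is a sum of independent mean-zero Lipschitz functions of Gaussians. By (S1), it is subgaussian with variance proxy at most a constant times
\begin{equation}\label{eq:proxy}
|y|^2+\sum_{j\text{ low}}4^j|y^{[j]}|^2+\sum_{j\text{ high}}4^jR_j,\qquad\text{where }R_j=N_j\sum_i\eta^j_iy_i^2.
\end{equation}

To bound $R_j$, write $n=n_{j-1}$ and $N=N_j$. Each possible value of $N$ is a power of $2$ and has probability $2/n$. Summing geometric series gives
\[
\E\big[N^{-1}\mathbf 1\{Ny_i^2>1\}\big]\le4y_i^2/n,\qquad
\E\big[Ny_i^4\,\mathbf 1\{Ny_i^2\le1\}\big]\le4y_i^2/n.
\]
By the first bound, coordinates with $Ny_i^2>1$ contribute to $R_j$ with probability at most $4/n$. Given $N$, the contribution of the other coordinates has mean at most $|y^{[j]}|^2+n/N$, and $n/N\le n^{-1/4}$. By the second bound, its conditional variance has expectation at most $4/n$. Chebyshev's inequality now gives
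\[
\Pr\big[R_j>|y^{[j]}|^2+2n^{-1/4}\big]\le8n^{-1/2}.
\]

For large $C_1$, these probabilities sum to at most $1/(8k)$ over the high levels. Outside these events, Claim~\ref{cl:tail} bounds \eqref{eq:proxy} by
\[
1+\sum_{j=1}^r4^j\big(\kappa_{j-1}(y)^2+2n_{j-1}^{-1/4}\big)\le C.
\]
The third part then exceeds $C\sqrt t$ in absolute value with probability at most $1/(8k)$. Adding the three failure probabilities proves the claim.
\end{proof}

After the shift, with probability at least $1/2$, every $y_i$ has $u(y_i)\ge\lambda\delta/2-C_0\sqrt t>0$. By \eqref{eq:cost}, the shift has expected squared length at most $C\lambda^2\log(2/\delta)$. Fact~\ref{fact:shift} shows that the unshifted sampler separates the pair with probability at least $k^{-B_0\log(2/\delta)/\delta^2}$.
\end{proof}

\section{Open Problems}\label{sec:open}

\begin{itemize}
\item[(i)] What is the best dimension-free rate in $\ell_p$ for $1<p<2$? At $\delta=1$, it lies between $\exp(-O(k\log k))$ and $\exp(-\Omega(k^{2/p-1}))$, by Theorem~\ref{thm:free}(b) and Example 2 below.
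\item[(ii)] For each $k$, the tree norm splits into a part of dimension $O(\log k)$ and a part satisfying Claim~\ref{cl:form}. Must every norm with the Euclidean rate split in this way?
\item[(iii)] Which margins, relative to the dual norm of $u$, can accompany each of the three rates? An answer would indicate what oracle error the learning algorithms of \cite{BKK} can tolerate in other norms.
\end{itemize}

\appendix
\section{Some Examples}\label{app:examples}

\noindent\textbf{Example 1: $\ell_p^d$ with $2<p<\infty$.} Here the rate must depend on the dimension, even for segments. Let $m=\E\|g\|_p=O_p(d^{1/p})$. Take $z=g/(2m)$, and take $x=3e_i$ with $i$ uniform in $[d]$. Then $\|z\|_p\le1$ with probability at least $1/2$. For each fixed $u\ne0$,
\[
\Pr[|u(x)|>|u(z)|]\le6m\,\E_i|u_i|/|u|\le6m/\sqrt d.
\]
Fact~\ref{fact:test} therefore gives $\pi(2,1)=O_p(d^{1/p-1/2})$.

\medskip
\noindent\textbf{Example 2: $\ell_p^d$ with $1\le p<2$.} Here a dimension-free rate exists, but it cannot be inverse polynomial. For $k\le d$, take
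\[
K=\CH\{\pm e_1,\dots,\pm e_k\},\qquad a=3k^{-1/p}\sum_{i\le k}\eps_ie_i.
\]
This is always a $(2k,1)$-pair. A fixed $u$ separates it only if $\sum_{i\le k}\eps_iu_i>\frac13k^{1/p}\max_{i\le k}|u_i|$. Hoeffding's inequality gives $\pi(2k,1)\le\exp(-k^{2/p-1}/18)$.

\end{document}
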